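# Reliability limits of distributed Gaussian regression via finite-dimensional approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gaussian regression by $M$ agents that sample at i.i.d. locations and run one average consensus on statistics built from $E$ kernel eigenfunctions. Pillonetto, Schenato and Varagnolo bound the error through the eigenvalues and a uniform bound $\sqrt k$ on the eigenfunctions. At confidence $1-\alpha$, their result requires $M\ge kE\log(E/\alpha)$. We determine the best guarantee that these quantities allow. For every spectrum, $k\ge2$, $M/k$ large and $e^{-M/k}\le\alpha\le1/4$, an explicit formula gives the optimal worst-case $(1-\alpha)$-quantile of the mean square error given the locations. It is exact up to a factor $1\pm\delta$ in $M$ and a constant depending only on $\delta$. A new estimator attains it from the same consensus. For polynomially decaying spectra, no tuning of their estimator does. In particular, let the eigenvalues have order $n^{-2}$, and let $E$ be large and fixed. The worst-case probability that the error exceeds a large multiple of the truncation error then decays exponentially in $M$. The exponent has order $E^{-1}$ for their estimator, $E^{-2/3}(\log E)^{1/3}$ for its best tuning, even by an oracle, and $E^{-1/2}$ for the new estimator. The last order is optimal.

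## I. Introduction

A network that reconstructs a field from randomly placed sensors may leave part of the domain unobserved. Its designer therefore needs an accuracy guarantee that holds for all but a fraction $\alpha$ of the deployments.

Pillonetto, Schenato and Varagnolo [1] study this problem for a Gaussian field. Their estimator $\widehat f_A$, introduced in [2], uses $E$ eigenfunctions and a single average consensus. Their bound [1, Thm. 4] involves the kernel only through its eigenvalues and a bound $\sqrt k$ on its eigenfunctions. Its hypothesis implies

$$M\ge kE\log(E/\alpha).\tag{1}$$

We ask whether (1) is a limit of the proof, of the estimator, or of the problem.

### A. State-of-the-art

Classical lower bounds for Gaussian regression are those of Micchelli and Wahba [3] and Opper and Vivarelli [4]. Sollich and Halees [5] ask how good spectral bounds can be, and show that eigenvalues alone do not determine the error. Rates for power-law spectra are given in [6]. These works do not identify the optimal dependence on $\alpha$.

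Conditions like (1) are standard for least squares with random samples [7], [8]. They keep the whole empirical Gram matrix well conditioned, and the coupon collector example shows that the logarithm is needed for that purpose [9]. One usual response to poor conditioning is to return zero; see [10]. Krieg's multilevel method [11] avoids the logarithm for regularly decaying spectra. Its guarantee is in mean square, and repeating it on independent batches multiplies the sample size by $\log(1/\alpha)$.

Our probabilistic tool is the method of Ahlswede and Winter [12], applied on exterior powers. Interior eigenvalues of random sums were studied in [13], and Huang [14] used exterior algebra to bound partial sums of eigenvalues. Our least favorable models are multiscale versions of the coupon collector example.

### B. Contribution

Theorem 4 gives matching upper and lower bounds on the error quantile, in the worst case over kernels with prescribed eigenvalues and $k\ge2$. The upper bound is attained by a new estimator $\widehat f_C$, which uses the same messages as $\widehat f_A$. The lower bound also covers centralized estimators.

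For eigenvalues of order $n^{-\beta}$, the worst-case sample size needed to come within a constant factor of the truncation error has order

$$\sigma^2E^\beta+kE+kE^{1-1/\beta}\log(1/\alpha),\tag{2}$$

where $\sigma^2$ is the noise variance. Compared with (1), the factor $\log E$ disappears and the cost of confidence falls by $E^{1/\beta}$.

Theorem 7 shows that this gain requires a different estimator. For the same spectra, it finds the order of the worst-case failure exponent of $\widehat f_A$, of its best tuning, and of the optimal estimator. The three orders differ by powers of $E$. The tunings covered include the SURE and oracle rules of [1].

### C. Paper outline

Section II states the model and Section III defines the estimators. Section IV contains the results and Section V concludes. Proofs are in the Appendix.

## II. Bayesian estimation

### A. The measurements model

Agent $m=1,\dots,M$ observes

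$$y_m=f(x_m)+\nu_m,\qquad x_m\sim\mu,\qquad \nu_m\sim\mathcal N(0,\sigma^2),$$

where $\sigma^2>0$ and

$$f=\sum_{n\ge1}a_n\phi_n,\qquad a_n\sim\mathcal N(0,\lambda_n).$$

All the $x_m$, $\nu_m$ and $a_n$ are independent. The sequence $\lambda_1\ge\lambda_2\ge\dots>0$ is summable. We write

$$\tau_E=\sum_{n>E}\lambda_n,\qquad \Delta_n=\lambda_n-\lambda_{n+1}.$$

**Assumption 1.** The probability measure $\mu$ has full support on a compact metric space $\mathcal X$. The $\phi_n$ are continuous and orthonormal in $L^2(\mu)$, and $\phi_n^2\le k$ for a given $k\ge2$.

The class of all such models is denoted by $\mathcal K(\lambda,k)$. The agents know the model.

### B. The performance index

With $\|\cdot\|$ the norm of $L^2(\mu)$, let

$$\mathrm{Err}(\widehat f)=\mathbb E\big[\|f-\widehat f\|^2\mid x_1,\dots,x_M\big].$$

If $\widehat f$ takes values in an $E$-dimensional space fixed in advance, then $\mathrm{Err}(\widehat f)\ge\tau_E$ [1, Thm. 2].

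**Definition 2.** For a random variable $X$, let $Q_\alpha(X)=\inf\{q:\mathbb P[X>q]\le\alpha\}$. Our index is $Q_\alpha(\mathrm{Err})$.

**Remark 3.** The criterion in [1] is weaker: the mean of $\mathrm{Err}$, conditional on some event of probability at least $1-\alpha$, must be at most $q$. This follows from $Q_\alpha(\mathrm{Err})\le q$. Conversely, for $\alpha\le1/8$ it implies $Q_{1/4}(\mathrm{Err})\le8q$ by Markov's inequality. Our statements about small $\alpha$ concern the quantile.

## III. Finite-dimensional estimators

Let $G_n$ be the $M\times n$ matrix with entries $\phi_j(x_m)$, and set

$$V_n=G_n^TG_n/M,\qquad z=G_E^Ty/M,\qquad \Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_E).$$

One average consensus gives every agent $V_E$ and $z$. We identify an estimate with its coefficient vector $\widehat a$, and $\mathbb R^n$ with the vectors supported on the first $n$ coordinates.

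### A. The estimator $\widehat f_A$ and its tunings

For $\rho\ge0$ and $E'\le E$, let $\widehat a\in\mathbb R^{E'}$ solve

$$\big[(V_E+\rho\Lambda^{-1})\widehat a\big]_j=z_j,\qquad j\le E'.\tag{3}$$

The estimator $\widehat f_A$ has $\rho=\sigma^2/M$ and $E'=E$. A *tuning* is any measurable rule that selects $(\rho,E')$ and a solution of (3). The rule may use all the data and even the true $f$.

### B. The estimator $\widehat f_C$

Fix $\varepsilon\in(0,1)$ and let

$$D=\min\big\{E,\ \#\{n:\lambda_n>\sigma^2/M\}\big\}.$$

Let $N_n$ be the number of eigenvalues of $V_n$ that are at most $\varepsilon$. We construct nested subspaces $U_n\subset\mathbb R^n$, $n\le D$, on which the form $v^T(V_D-\varepsilon I)v'$ is positive definite.

Start from $U_0=\{0\}$. Given $U_{n-1}$, take its orthogonal complement in $\mathbb R^n$ with respect to this form. This is a direct complement, because the form is nondegenerate on $U_{n-1}$. Compress $V_D-\varepsilon I$ to it, and adjoin to $U_{n-1}$ the eigenvectors with positive eigenvalues. The resulting space is $U_n$. By Sylvester's law of inertia,

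$$\dim U_n=n-N_n.\tag{4}$$

The estimator $\widehat f_C$ is least squares on $U_D$. If the columns of $R$ are an orthonormal basis of $U_D$, then

$$\widehat a=Ty,\qquad T=R(R^TV_DR)^{-1}R^TG_D^T/M,$$

with $T=0$ if $U_D=\{0\}$. It is computed locally from $V_E$ and $z$.

The purpose of the nesting is (4). For every $n\le D$ at once, the estimator gives up at most $N_n$ of the first $n$ directions.

## IV. Statistical analysis

### A. Non-asymptotic error bounds

Let $L=\log(1/\alpha)$ and $p_n=\big(1-\frac1{kn}\big)^M$. For $s>0$ define

$$r_n(s)=n\Big(p_n^s+\frac{kL}M\Big)\mathbf 1\{np_n^s>\alpha\},\qquad \Xi(s)=\sum_{n\ge1}\Delta_nr_n(s),$$

$$\mathrm{Bnd}(s)=\tau_E+\sum_{n\ge1}\min\Big\{\lambda_n,\frac{\sigma^2}M\Big\}+\Xi(s).$$

The three terms account for truncation, noise and unobserved directions. The parameter $s$ replaces $M$ by $sM$ in $p_n$.

**Theorem 4.** For every $\delta\in(0,1/2]$ there are $\varepsilon$ and $C_\delta$, depending only on $\delta$, with the following property. Let $\lambda$, $k\ge2$, $\sigma^2>0$ and $E$ be arbitrary. Let $M\ge C_\delta k$ and $e^{-M/k}\le\alpha\le1/4$.

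(a) In every model of $\mathcal K(\lambda,k)$,

$$Q_\alpha\big(\mathrm{Err}(\widehat f_C)\big)\le C_\delta\,\mathrm{Bnd}(1-\delta).$$

(b) In some model of $\mathcal K(\lambda,k)$, every estimator with values in an $E$-dimensional space fixed in advance satisfies

$$Q_\alpha\big(\mathrm{Err}(\widehat f)\big)\ge C_\delta^{-1}\,\mathrm{Bnd}(1+\delta).$$

For unrestricted estimators, (b) holds with the term $\tau_E$ deleted.

The indicator in $r_n$ switches on roughly where (1) fails with $E=n$. Beyond that point, only a fraction of order $p_n^s+kL/M$ of the directions is lost.

**Corollary 5.** Let $c_1n^{-\beta}\le\lambda_n\le c_2n^{-\beta}$ with $\beta>1$, and let $\sigma^2\le M$. Under the conditions of Theorem 4 with $\delta=1/2$, both bounds have order

$$E^{1-\beta}+\Big(\frac{\sigma^2}M\Big)^{1-1/\beta}+\Big(\frac kM\Big)^{\beta-1}+\Big(\frac{kL}M\Big)^{\beta},\tag{5}$$

with constants depending only on $\beta,c_1,c_2$.

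Comparing each term with the first gives (2).

**Remark 6.** The two spectra used as examples in [1] behave differently.

For $K(x,x')=\min(x,x')$ with uniform $\mu$ on $[0,1]$, one has $\beta=k=2$, and (5) is optimal for this kernel itself. Lemma 10 and the bound $\tau_E$ give the first three terms. For the fourth, let $t=L/(3M)$. The interval $[1-t,1]$ contains no location with probability greater than $\alpha$. Independence of Brownian increments then gives $\mathrm{Err}\ge t^2/2$.

For $\lambda_n=e^{-cn}$ and fixed $k,\alpha$, the first $n$ with $r_n(s)>0$ is asymptotic to $sM/(k\log M)$. Hence $\log\Xi(s)\sim-csM/(k\log M)$. At $s=1$ this agrees with $\log\tau_E$ for the largest $E$ allowed by (1). So for this spectrum, going beyond (1) cannot improve even the leading constant of the worst-case logarithmic error.

### B. Asymptotic behavior and the limits of tuning

We now fix $E$ and let $M\to\infty$, so that the messages are small compared with the data set. For $\Gamma>1$, define the worst-case failure exponent

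$$\Theta(\widehat f)=\inf_{\mathcal K(\lambda,k)}\ \liminf_{M\to\infty}\ -\frac1M\log\mathbb P\big[\mathrm{Err}(\widehat f)>\Gamma\tau_E\big].$$

Its reciprocal is the asymptotic number of agents needed per unit of $\log(1/\alpha)$.

**Theorem 7.** Fix $k\ge2$, $\sigma^2>0$ and a spectrum as in Corollary 5. For every sufficiently large constant $\Gamma$, the following hold for all sufficiently large $E$, with constants independent of $E$.

(i) $\Theta(\widehat f_A)\asymp E^{-1}$.

(ii) The supremum of $\Theta$ over all tunings of $\widehat f_A$ has order

$$E^{-\beta/(\beta+1)}(\log E)^{1/(\beta+1)}.$$

The choice $\rho=\lambda_E$, $E'=E$ attains this order.

(iii) The supremum of $\Theta$ over all estimators based on the data has order $E^{-(\beta-1)/\beta}$. The estimator $\widehat f_C$, with the $\varepsilon$ that corresponds to $\delta=1/2$, attains this order.

The gap between (ii) and (iii) comes from two events occurring together: one region is empty, and several agents cluster in another. A small $\rho$ amplifies the truncated part of the field at the cluster into a large error in the empty region. A large $\rho$ prevents this, but it also shrinks well observed coefficients.

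## V. Conclusions

Theorem 4 identifies the best quantile guarantee that follows from the eigenvalues and the constant $k$. For polynomial spectra, the cost of confidence in (1) has the right order for $\widehat f_A$. Tuning removes part of the excess, and $\widehat f_C$ removes the rest with no further communication.

These are worst-case statements. The kernels that limit $\widehat f_A$ and its tunings are built for that purpose, and those estimators may do better on a given kernel. The constants are not optimized. Assumption 1 is also a real restriction; see the discussion in [15].

## Appendix

### A. Preliminary results

Let $\kappa_n=M/(kn)$. Since $kn\ge2$,

$$e^{-2\kappa_n}\le p_n\le e^{-\kappa_n}.\tag{6}$$

For nonnegative $b_j$,

$$\sum_j\lambda_jb_j=\sum_n\Delta_n\sum_{j\le n}b_j.\tag{7}$$

We write $|\cdot|$ for the Euclidean norm, $\mathbf e_j$ for the coordinate vectors, and $\|X\|_\ell=(\mathbb E|X|^\ell)^{1/\ell}$. On matrices, $\|\cdot\|$ is the operator norm. Put $\Pi=TG_D$ and

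$$W_n=\mathrm{tr}(V_n-4I)_+,\qquad B=\sum_{j\le D}\lambda_j|(I-\Pi)\mathbf e_j|^2,\qquad S=\frac1M\sum_m\sum_{j>D}\lambda_j\phi_j(x_m)^2.$$

By eigenvalue interlacing, $N_n$ and $W_n$ are nondecreasing in $n$.

**Lemma 8.** For all locations,

$$\mathrm{Err}(\widehat f_C)\le B+\tau_D+\frac1\varepsilon\Big(S+\frac{\sigma^2D}M\Big),\qquad B\le\frac{10}\varepsilon\sum_{n:\,N_n>0}\Delta_n(N_n+W_n).$$

*Proof.* Since $R^TV_DR\succeq\varepsilon I$, we have

$$TT^T\preceq I/(\varepsilon M).\tag{8}$$

By independence, the error is a sum of contributions from the coefficients and the noise. The first $D$ coefficients contribute $B$. By (8), the others contribute at most $\tau_D+S/\varepsilon$, and the noise at most $\sigma^2D/(\varepsilon M)$.

For $n\le D$, the map $I-\Pi$ vanishes on $U_n\subset U_D$. By (4), the Euclidean complement of $U_n$ in $\mathbb R^n$ has an orthonormal basis $v_1,\dots,v_{N_n}$. By (8), $|\Pi v_i|^2\le v_i^TV_nv_i/\varepsilon$. Therefore

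$$\sum_{j\le n}|(I-\Pi)\mathbf e_j|^2=\sum_{i\le N_n}|(I-\Pi)v_i|^2\le2N_n+\frac2\varepsilon(4N_n+W_n),$$

and the left side is zero if $N_n=0$. Now apply (7), using $N_D\le N_n$ and $W_D\le W_n$ for $n>D$. ∎

**Lemma 9.** Suppose $\varepsilon(2+\log(1/\varepsilon))\le\delta/2$. For all $n$ and $\ell\ge1$,

$$\mathbb P[N_n>0]\le np_n^{1-\delta/2},$$

$$\|N_n+W_n\|_\ell\le16np_n^{1-\delta}+\frac{3\ell}{\delta\kappa_n},\qquad \|S\|_\ell\le\Big(2+\frac{k\ell}M\Big)\tau_D.$$

*Proof.* We use two scalar facts. First, for $X\ge0$, $A\ge0$ and $t>0$,

$$\mathbb Ee^{tX}\le e^{tA}\quad\Longrightarrow\quad\|X\|_\ell\le A+\ell/t,\tag{9}$$

because $t(X-A)_+$ is stochastically dominated by a standard exponential variable. Second, a sum $X$ of independent $[0,1]$-valued variables satisfies $\mathbb Ee^X\le e^{2\mathbb EX}$. Applied to $MS/(k\tau_D)$, these give the bound on $S$.

*A determinant bound.* Write $\pi=1/(kn)$, $\kappa=\kappa_n$ and $v_m=\sqrt\pi\,(\phi_j(x_m))_{j\le n}$. Then $|v_m|\le1$, $\mathbb Ev_mv_m^T=\pi I$, and $Y=\sum_mv_mv_m^T$ equals $\kappa V_n$.

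For a symmetric matrix $X$, let $X^{[r]}$ be its additive compound on $\bigwedge^r\mathbb R^n$. It is linear in $X$, and its eigenvalues are the sums of eigenvalues of $X$ over index sets of size $r$. Thus $(v_mv_m^T)^{[r]}$ has spectrum in $[0,1]$ and mean $r\pi I$. For real $\theta$, convexity and Bernoulli's inequality give

$$\mathbb E\exp\big(\theta(v_mv_m^T)^{[r]}\big)\preceq\big(1+r\pi(e^\theta-1)\big)I\preceq\big(1+\pi(e^\theta-1)\big)^rI.$$

Apply the Golden–Thompson inequality $\mathrm{tr}\,e^{X+X'}\le\mathrm{tr}(e^Xe^{X'})$ once for each $m$. This gives

$$\mathbb E\,\mathrm{tr}\,e^{\theta Y^{[r]}}\le\binom nr\big(1+\pi(e^\theta-1)\big)^{rM}.$$

Multiply by $c^r$, with $c\ge0$, and sum over $r$:

$$\mathbb E\det(I+ce^{\theta Y})\le\Big(1+c\big(1+\pi(e^\theta-1)\big)^M\Big)^n.\tag{10}$$

*Small eigenvalues.* Take $\theta=\log\varepsilon$ and $c=(e^t-1)\varepsilon^{-\varepsilon\kappa}$ with $t>0$. Each eigenvalue counted by $N_n$ contributes a factor of at least $e^t$ to the determinant. Also $1-\pi+\pi\varepsilon\le(1-\pi)e^{2\pi\varepsilon}$, so

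$$\varepsilon^{-\varepsilon\kappa}(1-\pi+\pi\varepsilon)^M\le p_ne^{\delta\kappa/2}\le p_n^{1-\delta/2}.$$

Hence

$$\log\mathbb Ee^{tN_n}\le(e^t-1)np_n^{1-\delta/2}\le te^tnp_n^{1-\delta/2}.$$

Letting $t\to0$ bounds $\mathbb EN_n$ and proves the first claim. Taking $t=\delta\kappa/2$ and using (6) and (9) gives $\|N_n\|_\ell\le np_n^{1-\delta}+2\ell/(\delta\kappa)$.

*Large eigenvalues.* Taking $\theta=1$ and $c=e^{-4\kappa}$ in (10) gives

$$\log\mathbb Ee^{\kappa W_n}\le ne^{-2\kappa}\le np_n.$$

We use this when $\kappa\ge1$. When $\kappa<1$, the inequality $\kappa W_n\le\sum_m|v_m|^2$ gives $\log\mathbb Ee^{\kappa W_n}\le2\kappa n\le15\kappa np_n$. In both cases (9) yields $\|W_n\|_\ell\le15np_n+\ell/\kappa$. ∎

**Lemma 10.** In every model, every estimator based on the data satisfies

$$\mathrm{Err}\ge\sum_n\Delta_n\dim\ker G_n\ge\tau_M.$$

For $\alpha\le1/4$, it also satisfies $Q_\alpha(\mathrm{Err})\ge\frac13\sum_n\min\{\lambda_n,\sigma^2/M\}$.

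*Proof.* It suffices to treat the posterior mean, whose coefficients are $T_*y$ for a linear map $T_*$ depending on the locations. Drop the noise contribution and apply (7). The error is then at least $\sum_n\Delta_n\|I_n-T_*G_n\|_F^2$, where $I_n$ is the inclusion of $\mathbb R^n$ in $\ell^2$. The map $I_n-T_*G_n$ is the identity on $\ker G_n$, and $\dim\ker G_n\ge n-M$. This proves the first claim.

Let $w_n=\min\{\lambda_n,\sigma^2/M\}$ and $v_n=M^{-1}\sum_m\phi_n(x_m)^2$. Given the data and all other coefficients, $a_n$ has variance

$$(\lambda_n^{-1}+Mv_n/\sigma^2)^{-1}\ge w_n/(1+v_n).$$

By Jensen's inequality, $\mathrm{Err}\ge(\sum_nw_n)/(1+\bar v)$, where $\bar v=\sum_nw_nv_n/\sum_nw_n$. Since $\mathbb E\bar v=1$, we have $\mathbb P[\bar v\le2]\ge1/2>\alpha$. ∎

### B. Proof of Theorem 4(a)

Choose $\varepsilon$ as in Lemma 9. The sequence $np_n^{1-\delta}$ increases to infinity. Let $n_0$ be the last index at which it is at most $\alpha$, with $n_0=0$ and $N_0=0$ if there is none. If $n_0\ge1$, then $p_{n_0}\le1/4$. In either case Lemma 9 gives

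$$\mathbb P[N_{n_0}>0]\le2^{-\delta}\alpha.$$

When $N_{n_0}=0$, Lemma 8 gives $B\le10X/\varepsilon$, where $X=\sum_{n>n_0}\Delta_n(N_n+W_n)$.

Since $1\le L\le M/k$, Minkowski's inequality and Lemma 9 give

$$\|X\|_L\le(16/\delta)\,\Xi(1-\delta),\qquad \|S\|_L\le3\tau_D.$$

For $A\ge1$, a variable exceeds $eA$ times its $\|\cdot\|_L$ norm with probability at most $\alpha/A$. Apply this to $X$ and $S$ with $A=2/(1-2^{-\delta})$. With probability at least $1-\alpha$,

$$B\le C_\delta\,\Xi(1-\delta)\quad\text{and}\quad S\le C_\delta\tau_D.\tag{11}$$

The definition of $D$ gives $\tau_D+\sigma^2D/M\le\tau_E+\sum_n\min\{\lambda_n,\sigma^2/M\}$. Lemma 8 completes the proof, after enlarging $C_\delta$. ∎

### C. Proof of Theorem 4(b)

The first two terms of $\mathrm{Bnd}$ are lower bounds in every model, up to the factor $1/3$. It remains to obtain $\Xi(1+\delta)$.

*Step 1: the models.* Give $\Omega=\{\pm1\}^{\mathbb N}$ the uniform product measure. Let $\chi_0,\chi_1,\dots$ be the Walsh functions, ordered so that the first $2^j$ are the products over subsets of the first $j$ signs.

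For an integer $b\ge1$, let $O$ be the orthogonal $b\times b$ discrete cosine matrix. Its first row equals $b^{-1/2}$, and all its entries have modulus at most $\sqrt{2/b}$.

On $\{0,\dots,b\}\times\Omega$, give the fiber $i=1$ mass $\pi_1=1/(kb)$, and each fiber $i\ge2$ mass $\pi_i=2/(kb)$. The fiber $i=0$ receives the remaining mass, which is positive because $k\ge2$. For $q\ge0$ and $1\le l\le b$, define

$$\phi_{bq+l}(i,\omega)=\pi_i^{-1/2}O_{il}\chi_q(\omega)\quad(i\ge1),\qquad \phi_{bq+l}(0,\omega)=0.$$

This is a model $\mathcal M_b\in\mathcal K(\lambda,k)$.

Put $n_j=b2^j$. The first $j$ signs split the fiber $i=1$ into $2^j$ cells of mass $1/(kn_j)$. Since

$$\sum_lO_{1l}\phi_{bq+l}=\pi_1^{-1/2}\mathbf 1_{\{i=1\}}\chi_q,$$

the indicators of these cells lie in the span of $\phi_1,\dots,\phi_{n_j}$. Let $Z_j$ count the cells containing no location. Then

$$\dim\ker G_n\ge Z_j\quad(n\ge n_j),\qquad Z_{j+1}\ge2Z_j,\qquad \mathbb EZ_j=n_jp_{n_j}/b.\tag{12}$$

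The events that two distinct cells are empty are negatively correlated, so $\mathrm{var}\,Z_j\le\mathbb EZ_j$.

*Step 2: choice of $b$.* Fix a large integer $b_0$ depending on $\delta$. To each $n'\ge1$ we assign a pair $(b,j)$ with $b\le2b_0$ and $n=b2^j\le n'$. If $n'\le2b_0$, take $(n',0)$. Otherwise choose $j$ with $b_0\le n'/2^j<2b_0$, and let $b=\lfloor n'/2^j\rfloor$. With $\ell=kL/M\le1$, we claim that

$$r_{n'}(1+\delta)\le2n(p_n+\ell)\,\mathbf 1\{np_n^{1+\delta/2}>\alpha\}.\tag{13}$$

This is clear if $n'=n$. Otherwise $n'\le(1+1/b_0)n$, and

$$\frac{\log p_n}{\log p_{n'}}\le\frac{kn'}{kn-1}\le\frac{b_0+1}{b_0-1}.$$

For $b_0$ large, we get $p_{n'}^{1+\delta}\le p_n^{1+3\delta/4}$ and $n'\le2^{\delta/4}n$. If $p_n\le1/2$, it follows that $n'p_{n'}^{1+\delta}\le np_n^{1+\delta/2}$. If $p_n>1/2$, the indicator in (13) equals one. This proves (13).

For a given $b$, let $w_j$ be the sum of the $\Delta_{n'}$ assigned to $(b,j)$. Let $j_0$ be the first $j$ with $n_jp_{n_j}^{1+\delta/2}>\alpha$. By (13), some $b\le2b_0$ satisfies

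$$\Xi(1+\delta)\le4b_0\sum_{j\ge j_0}w_j\,(b\,\mathbb EZ_j+\ell n_j).\tag{14}$$

In the model $\mathcal M_b$, Lemma 10 and (12) give $\mathrm{Err}\ge Y$, where $Y=\sum_jw_jZ_j$.

*Step 3: one empty cell.* We first show that $\mathbb EZ_{j_0}\ge2\alpha$. Write $n=n_{j_0}$. If $p_n^{\delta/2}\le1/(2b)$, this follows from the definition of $j_0$. Otherwise $p_n\ge c_0=(4b_0)^{-2/\delta}$, and (6) gives $n\ge M/(k\log(1/c_0))$. Then $\mathbb EZ_{j_0}\ge c_0n/(2b_0)\ge1$ once $M/k\ge C_\delta$.

The second moment inequality now gives

$$\mathbb P[Z_{j_0}\ge1]\ge\frac{\mathbb EZ_{j_0}}{1+\mathbb EZ_{j_0}}\ge\frac{2\alpha}{1+2\alpha}>\alpha.$$

Next let $j_1$ be the first $j$ with $n_j>2/\ell$. Then $n_{j_1}\le4b/\ell$, and (6) gives $\mathbb P[Z_{j_1}\ge1]\ge p_{n_{j_1}}>\alpha$.

So with probability greater than $\alpha$, a cell at level $\min\{j_0,j_1\}$ is empty. By (12), on this event $Z_j\ge\max\{1,\ell n_j/(4b)\}$ for all $j\ge j_0$. Hence

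$$Q_\alpha(Y)\ge\sum_{j\ge j_0}w_j\max\{1,\ell n_j/(4b)\}.\tag{15}$$

*Step 4: many empty cells.* Let $Y'$ be the part of $Y$ formed by the levels with $\mathbb EZ_j>16$. Its standard deviation is at most the sum of $w_j\sqrt{\mathbb EZ_j}$ over these levels, hence at most $\mathbb EY'/4$. Chebyshev's inequality gives $Q_\alpha(Y)\ge\mathbb EY'/2$.

Together with (15), this bounds the sum in (14) by $(2b+16b+4b)\,Q_\alpha(Y)$. Therefore $\Xi(1+\delta)\le176\,b_0^2\,Q_\alpha(\mathrm{Err})$. ∎

### D. Proof of Corollary 5

Since $r_n(s)$ is nondecreasing in $n$, (7) shows that $\Xi$ is linear and monotone in $\lambda$. We may therefore take $\lambda_n=n^{-\beta}$, so that $n\Delta_n\asymp n^{-\beta}$.

Put $m=M/k$ and let $s\in\{1/2,3/2\}$. By (6), $e^{-3m/n}\le p_n^s\le e^{-m/(2n)}$. The first $n$ with $r_n(s)>0$ thus has order $m/(L+\log m)$. Summing gives

$$\Xi(s)\asymp m^{1-\beta}+\frac Lm\Big(\frac{L+\log m}m\Big)^{\beta-1}\asymp m^{1-\beta}+\Big(\frac Lm\Big)^\beta.$$

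The other two terms of $\mathrm{Bnd}$ give the first two terms of (5). ∎

### E. Proof of Theorem 7: achievable exponents

Constants may now depend on $k,\beta,c_1,c_2$. Note that $\tau_E\asymp E\lambda_E\asymp E^{1-\beta}$.

Fix $\theta\in(0,1/k]$, and take $\alpha=e^{-\theta M}$ and $\delta=1/2$. For large $M$ we have $D=E$, and $r_n(1/2)=0$ for all $n<1/(2k\theta)$. Dominated convergence gives

$$\limsup_{M\to\infty}\Xi(1/2)\le k\theta\sum_{n\ge1/(2k\theta)}n\Delta_n\le C\theta^\beta.$$

By (11), for large $M$, with probability at least $1-e^{-\theta M}$,

$$B\le C\theta^\beta\quad\text{and}\quad S\le C\tau_E.\tag{16}$$

*Case (iii).* Take $\theta=E^{-(\beta-1)/\beta}$. Lemma 8 and (16) give $\mathrm{Err}(\widehat f_C)\le C\tau_E$.

For the other cases, let $E'=E$ and let $\rho\ge\sigma^2/M$ be deterministic. Set $A=V_E+\rho\Lambda^{-1}$ and $H=A^{-1}G_E^T/M$. Let $K_b$ be the $M\times M$ covariance matrix of $\sum_{j>E}a_j\phi_j$ at the locations, so that $\mathrm{tr}K_b=MS$. Direct computation gives

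$$(I-HG_E)\Lambda(I-HG_E)^T+M\rho HH^T=\rho A^{-1}.$$

Consequently,

$$\mathrm{Err}\le\tau_E+\rho\,\mathrm{tr}A^{-1}+\mathrm{tr}(H^THK_b),\qquad MHH^T\preceq A^{-1}.\tag{17}$$

*Case (i).* If $N_E=0$, then (17) gives $\mathrm{Err}\le\tau_E+(\sigma^2E/M+S)/\varepsilon$. By Lemma 9, $\mathbb P[N_E>0]\le Ee^{-M/(2kE)}$. Together with (16) for $\theta=1/(2kE)$, this gives $\Theta(\widehat f_A)\ge1/(2kE)$.

*Case (ii).* Take $\rho=\lambda_E$ and $\theta=(E^{-\beta}\log E)^{1/(\beta+1)}$. The matrix $\rho A^{-1}$ is the posterior covariance in the model truncated at $E$ with noise variance $M\rho$. It is therefore dominated by the error covariance of the linear estimator $T$ in that model. By (8),

$$\rho A^{-1}\preceq(I-\Pi)\Lambda(I-\Pi)^T+\rho I/\varepsilon.$$

The first matrix on the right has trace $B$. The matrices $H^TH$ and $HH^T$ have the same nonzero eigenvalues, so $\mathrm{tr}(MH^TH-I/\varepsilon)_+\le B/\rho$. Thus (17) yields

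$$\mathrm{Err}\le\tau_E+\frac{E\lambda_E+S}\varepsilon+B\Big(1+\frac{\|K_b\|}{M\lambda_E}\Big).\tag{18}$$

Choose $J>E$, independent of $M$, with $k\tau_J\le\lambda_E$. Indices beyond $J$ contribute at most $\lambda_E$ to $\|K_b\|/M$. The vectors $(\sqrt{\lambda_j}\phi_j(x_m))_{E<j\le J}$ are independent, with squared norm at most $k\tau_E$ and second moment matrix at most $\lambda_EI$. The matrix Chernoff bound [9, Thm. 1.1] gives, for $t\ge e\lambda_E$,

$$\mathbb P\big[\|K_b\|/M>t+\lambda_E\big]\le J\,(e\lambda_E/t)^{tM/(k\tau_E)}.$$

Take $t=2k(\beta+1)\tau_E\theta/\log E$. For large $E$ we have $t/(e\lambda_E)\ge E^{1/(2\beta+2)}$, so this probability is at most $Je^{-\theta M}$.

Outside an event of probability $(J+1)e^{-\theta M}$, (16) also holds, and the last term of (18) is at most

$$C\theta^\beta t/\lambda_E\le C'\tau_E\,\theta^{\beta+1}E^\beta/\log E=C'\tau_E.$$

The other terms are $O(\tau_E)$. Hence $\Theta\ge\theta$ for large $\Gamma$.

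### F. Proof of Theorem 7: converse bounds

Constants may now also depend on $\Gamma$.

*Case (iii).* In the model $\mathcal M_1$, let $n$ be the largest power of two with $\lambda_n>\Gamma\tau_E$. Then $n\asymp E^{(\beta-1)/\beta}$. A given cell of mass $1/(kn)$ is empty with probability at least $e^{-2M/(kn)}$. On this event, Lemma 10 gives $\mathrm{Err}\ge\lambda_n$. Hence $\Theta\le2/(kn)$ for every estimator.

Cases (i) and (ii) use a common construction.

*Step 1: the model.* Let $\bar E$ be the largest power of two not exceeding $E$. Let $n$ be a power of two with $2\le n\le\bar E$, and let $\eta\in(0,1]$. Give $\{0,1\}\times\{\pm1\}\times\Omega$, with points $(i,\varsigma,\omega)$, the uniform measure $\mu$.

Let $\Omega_n$ be the set where the first $\log_2n$ signs of $\omega$ equal $+1$. Define

$$\mathcal H=\{i=1,\ \omega\in\Omega_n\},\qquad \mathcal F=\{i=0,\ \omega\in\Omega_{\bar E}\},\qquad \mathcal F_+=\mathcal F\cap\{\varsigma=1\}.$$

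Start from the orthonormal system

$$\psi_j=\sqrt2\,\mathbf 1_{\{i=1\}}\chi_{j-1}\quad(j\le E),\qquad \psi_j=\sqrt2\,\mathbf 1_{\{i=0\}}\chi_{j-E-1}\quad(j>E).$$

Let $u_j=n^{-1/2}$ for $j\le n$, and $u_j=0$ otherwise. Then $g=\sum_ju_j\psi_j=\sqrt{2n}\,\mathbf 1_{\mathcal H}$. Set

$$g'=\sqrt{1-\eta^2\mu(\mathcal F)}\;g+\eta\,\varsigma\,\mathbf 1_{\mathcal F},\qquad \phi_j=\psi_j+u_j(g'-g).$$

The functions $g$ and $g'$ have unit norm and are orthogonal to every $\psi_j-u_jg$. Hence the $\phi_j$ are orthonormal.

Only the first $n$ functions have changed. They take a value in $[0,\sqrt2]$ on $\mathcal H$ and the values $\pm\eta/\sqrt n$ on $\mathcal F$. The model therefore belongs to $\mathcal K(\lambda,2)\subset\mathcal K(\lambda,k)$.

*Step 2: the unfavorable locations.* Put $w=1/(n\log E)$. Let $\mathcal E$ be the event that

- no location lies in $\mathcal H\cup(\mathcal F\setminus\mathcal F_+)$;
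- the fraction $\widehat w$ of locations in $\mathcal F_+$ is at least $w/2$;
- $\|V_E\|\le4$.

Consider the law

$$\mu'=(1-w)\,\mu(\,\cdot\mid(\mathcal H\cup\mathcal F)^c)+w\,\mu(\,\cdot\mid\mathcal F_+).$$

We have $\mu(\mathcal H\cup\mathcal F)\le1/n\le1/2$, and $(\phi_j)_{j\le E}=\eta u$ on $\mathcal F_+$. So the mean of $V_E$ under $\mu'$ is at most $3I$. By the law of large numbers, the probability of $\mathcal E$ under $\mu'$ tends to one. For $E\ge4$,

$$\mathrm{KL}(\mu'\|\mu)\le-\log(1-1/n)+w\log(4\bar E)\le4/n.$$

Applying the law of large numbers also to the log-likelihood ratio gives, under $\mu$,

$$\mathbb P[\mathcal E]\ge\exp\big(-(4/n+o(1))M\big).\tag{19}$$

*Step 3: two inequalities valid for every tuning.* Fix locations in $\mathcal E$. Write $a=(a_j)_{j\le E}$, $h=\widehat a-a$ and $\zeta=z-V_Ea$. Equation (3) becomes

$$\big[(V_E+\rho\Lambda^{-1})h\big]_j=\zeta_j-\rho a_j/\lambda_j,\qquad j\le E'.\tag{20}$$

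Let $\xi$ be the average of $\sum_{j>E}a_j\phi_j(x_m)+\nu_m$ over the locations in $\mathcal F_+$. It is centered Gaussian and independent of $a$. Since $\phi_j=\sqrt2$ on $\mathcal F$ for $E<j\le E+\bar E$, its variance is at least $E\lambda_{2E}$.

At the sampled locations, $g'=\eta\mathbf 1_{\mathcal F_+}$. Hence $V_Eu=\widehat w\eta^2u$ and $u^T\zeta=\widehat w\eta\xi$. If $E'\ge n$, multiplying (20) by $u^T$ gives

$$(\widehat w\eta^2u+\rho\Lambda^{-1}u)^Th=\widehat w\eta\xi-\rho\,u^T\Lambda^{-1}a.$$

Suppose that $\xi\cdot u^T\Lambda^{-1}a\le0$. Since $|\Lambda^{-1}u|\le1/\lambda_n$ and $w\le2\widehat w$, we obtain

$$|h|\ge\frac{|\xi|}{3\eta}\qquad\text{whenever }E'\ge n\text{ and }\rho\le w\eta^2\lambda_n.\tag{21}$$

Next let $d\le E/2$ and $\mathcal I=\{d+1,\dots,2d\}$. For $j\le E'$ and $\rho>0$, (20) gives $a_j=-h_j+(\lambda_j/\rho)(\zeta-V_Eh)_j$. For $j>E'$ we have $a_j=-h_j$. Thus

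$$5|h|\ge|a_{\mathcal I}|-|\zeta|\qquad\text{whenever }E'\le d\text{ or }\rho\ge\lambda_d.\tag{22}$$

*Step 4: choice of parameters.* Probabilities in this step are conditional on the locations. For large $M$, $\mathbb E|\zeta|^2\le8\tau_E+4\sigma^2E/M\le9\tau_E$. We use three events, none of which depends on the tuning.

- With probability at least $0.3$, $\xi\cdot u^T\Lambda^{-1}a\le0$ and $\xi^2\ge E\lambda_{2E}/4$.
- With probability at least $0.9$, $|\zeta|^2\le90\tau_E$.
- For $d\ge80$, with probability at least $0.9$, $|a_{\mathcal I}|^2\ge d\lambda_{2d}/2$.

They hold together with probability at least $0.1$. Choose $\eta$ and $c$ to be small constants depending on $\Gamma$ and the spectrum, and set $d=\lfloor cE\rfloor$. On the intersection of the three events, each of (21) and (22) then gives $|h|^2>10\Gamma\tau_E$ whenever it applies.

If one of the two always applies, it follows that $\mathrm{Err}>\Gamma\tau_E$ on $\mathcal E$. By (19), this gives $\Theta\le4/n$.

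For (i), take $n=\bar E$. Since $E'=E$ and $\rho=\sigma^2/M$, (21) applies for all large $M$. Hence $\Theta(\widehat f_A)\le8/E$.

For (ii), let $n$ be the largest power of two with $n\lambda_d\log E\le\eta^2\lambda_n$. Then

$$n\asymp(E^\beta/\log E)^{1/(\beta+1)},$$

so $2\le n\le d$ for large $E$. Since $\lambda_d\le w\eta^2\lambda_n$, every pair $(\rho,E')$ falls under (21) or (22). Hence $\Theta\le4/n$ for every tuning. ∎
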